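# Exact asymptotics of the computational resolution limit in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy band-limited image of $n$ point sources can sometimes be explained by fewer than $n$ sources. The computational resolution limit of Liu and Zhang is the separation beyond which this cannot happen. For $n\ge3$ the published bounds locate it up to a constant factor, which leaves the critical signal-to-noise ratio undetermined by a factor exponential in $n$. We determine this ratio up to a factor $1+o(1)$ as $n\to\infty$, for every separation $\Delta$ below twice the Rayleigh length $\pi/\Omega$. The critical noise-to-signal ratio is asymptotic to $n\,\Gamma(q)\,q^{2n-2}$, where $q=\tan(\Omega\Delta/8)$ and $\Gamma$ is an explicit elementary function. This gives the resolution limit with relative error $o(1/n)$. The worst case is taken over all positions and all complex amplitudes, and equally spaced positive sources attain it asymptotically. The proofs rest on a potential theory for separated nodes and on a Szegő-type construction of band-limited test functions.

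## 1 Introduction

### 1.1 Problem Setting

Let $n\ge2$ and consider the point sources
$$\mu^*=\sum_{j=1}^n a_j\delta_{y_j},\qquad y_1<\dots<y_n,\qquad a_j\in\mathbb C,\quad |a_j|\ge m>0 .$$
They are *$\Delta$-separated* if $y_{j+1}-y_j\ge\Delta$ for all $j$. We observe the image
$$\mathbf Y=\mu^**f_\Omega+\mathbf W,\qquad f_\Omega(x)=\frac{\sin\Omega x}{\sqrt\Omega\,x},\qquad \|\mathbf W\|_{L^2(\mathbb R)}\le\sigma ,$$
where the noise $\mathbf W$ has spectrum in $[-\Omega,\Omega]$. The task is to find $n$ from $\mathbf Y$.

This is the model of Liu and Zhang [12] with an untruncated image, in which case their sampled norm equals the $L^2$ norm. They also confine the sources to $[-d/\Omega,d/\Omega]$ and bound the total variation by a number $M$. We need neither restriction. Both, and the truncation, are discussed in Section 2.3.

### 1.2 Literature Review

Put $\eta=(\sigma/m)^{1/(2n-2)}$. The main theorem of [12] bounds the resolution limit $\mathcal D_{num}$, defined below, by
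$$\frac{0.9e^{-3/2}}{\Omega}\,\eta\le\mathcal D_{num}\le\frac{4.7(1+d)}{\Omega}\Big(\frac{3}{\sigma_{\min}(s^*)}\Big)^{\frac1{2n-2}}\eta .$$
Here $\sigma_{\min}(s^*)$ is the least singular value of a multipole matrix whose size grows as the noise decreases.

For Fourier data with uniformly bounded noise, this factor was removed in [13]. Liu and Ammari [10] and Liu, He and Ammari [11] then proved
$$2e^{-1}\eta/\Omega<\mathcal D_{num}\le 2e\pi\,\eta/\Omega. \tag{1.1}$$
The lower bound is stated with the constant $2$ in [9]. For $n=2$ the limit in that model is known exactly [10]; see also [8].

The orders of the related minimax errors are studied in [3, 5], and the conditioning of Fourier matrices with close nodes in [2, 16]. For equally spaced nodes, the exponential rate of the least eigenvalue of the Gram matrix, which is a power of a tangent, goes back to Slepian [17].

### 1.3 Main Results

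The first two definitions follow [12].

**Definition 1.1.** A finitely supported measure $\mu$ is *admissible* for $\mathbf Y$ if $\|\mu*f_\Omega-\mathbf Y\|_2\le\sigma$.

**Definition 1.2.** The *computational resolution limit* $\mathcal D_{num}$ is the infimum of those $\Delta$ for which no image of $n$ sources that are $\Delta$-separated has an admissible measure with fewer than $n$ atoms.

**Definition 1.3.** The *critical noise level* is
$$\mathcal S_n(\Delta)=\frac1{2m}\inf\|(\mu^*-\mu)*f_\Omega\|_2 ,$$
the infimum being over all $\Delta$-separated $\mu^*$ as above and all $\mu$ with fewer than $n$ atoms.

The triangle inequality and the choice $\mathbf W=\frac12(\mu-\mu^*)*f_\Omega$ show, respectively, that
$$\frac\sigma m<\mathcal S_n(\Delta)\ \Rightarrow\ \mathcal D_{num}\le\Delta,\qquad \frac\sigma m>\mathcal S_n(\Delta)\ \Rightarrow\ \mathcal D_{num}\ge\Delta. \tag{1.2}$$

Our main result, Theorem 2.3, states that for $\Omega\Delta<2\pi$ and $n\to\infty$,
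$$\mathcal S_n(\Delta)\sim n\,\Gamma(q)\,q^{2n-2},\qquad q=\tan\frac{\Omega\Delta}8,\qquad \Gamma(q)=\frac{\pi^2}{2\sqrt2}(1+q^2)\sqrt{\frac{q(1-q^2)}{\arctan q}}. \tag{1.3}$$
Equivalently (Corollary 2.4), as long as $\eta$ stays away from $1$,
$$\mathcal D_{num}=\frac8\Omega\arctan\left[\Big(\frac{1+o(1)}{n\,\Gamma(\eta)}\cdot\frac\sigma m\Big)^{\frac1{2n-2}}\right]. \tag{1.4}$$

Thus the power law in (1.1) is the linear part of an arctangent law, which saturates at twice the Rayleigh length. At the Rayleigh length itself, (1.3) reads
$$\mathcal S_n(\pi/\Omega)\sim4\pi^{3/2}\,n\,(\sqrt2-1)^{2n},$$
whereas (1.1) guarantees detection there only for $\sigma/m\le(2e)^{-(2n-2)}$.

We also prove bounds for every $n$ that are sharp up to a power of $n$. We do not compute their absolute constants, nor a rate for the $o(1)$ terms. For small $n$, the earlier explicit bounds therefore keep their value.

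Several ingredients are borrowed.

- Testing against functions that vanish at all but one node underlies the identities of [10].
- The pull-back in Section 3.2 is modelled on the Boole and Stein–Weiss identities [18].
- Smearing nodes into a subharmonic weight is standard in interpolation theory [4].
- Section 3.4 adapts the endpoint conditions and the discretization of potentials from weighted approximation [19], together with the Szegő–Widom extremal problem [20].
- Blaschke products are used in Proposition 2.1 as in optimal quadrature [1].

### 1.4 Organization of this paper

Section 2 proves the results on the resolution limit, using the potentials and test functions built in Section 3. The appendix contains a discretization lemma.

## 2 Main results

### 2.1 Dual formulation and the model potential

The quantity $\mathcal S_n(\Delta)$ depends only on $n$ and $\Omega\Delta$. We therefore take $\Delta=1$ and $\Omega=2\alpha$ with $0<\alpha<\pi$, and put
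$$q=\tan\frac\alpha4,\quad c=\cos\frac\alpha2,\quad\kappa=\sin\frac\alpha2,\quad L=\frac n{2\kappa},\quad A_0=\Big[-\frac n2,\frac n2\Big],\quad x_j=j-\frac{n+1}2 .$$
Note that $\alpha\asymp\kappa\asymp q$. The *subcritical limit* means $n\to\infty$, uniformly for $0<\alpha\le\alpha_1$, where $\alpha_1<\pi$ is fixed. The letters $C,c_0$ denote positive constants.

Let $PW$ be the space of $L^2$ functions with spectrum in $[-2\alpha,2\alpha]$. Since $f_\Omega$ is a multiple of its reproducing kernel,
$$\|\nu*f_\Omega\|_2=\frac{\pi}{\sqrt{2\alpha}}\|\nu\|_*,\qquad \|\nu\|_*=\sup\Big\{\Big|\int g\,d\nu\Big|:\ g\in PW,\ \|g\|_2\le1\Big\}. \tag{2.1}$$

For an interval $J=(b-\ell,b+\ell)$, let $D_J=\mathbb C\setminus(\mathbb R\setminus J)$. Let $G_J(z,w)$ be its Green function, with pole $-\log|z-w|$. Let $R_J(z)=\sqrt{\ell^2-(z-b)^2}$, with positive real part in $D_J$. Then $\operatorname{Re}R_J-|\operatorname{Im}z|$ is nonnegative and bounded. For $x,t\in J$, the value $G_J(x,t)$ decreases as $t$ moves away from $x$.

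For $J_0=(-L,L)$ we write $G_0,R_0$. On $J_0$,
$$G_0(x,t)=\log\frac{L^2-xt+R_0(x)R_0(t)}{L|x-t|}. \tag{2.2}$$
The *model potential* is
$$u_0(z)=\alpha\operatorname{Re}R_0(z)-\int_{A_0}G_0(z,t)\,dt .$$
Lemma 3.2 shows that, for $x\in A_0$,
$$\frac{2cx^2}n\le u_0(x)-n\log q\le\frac{3x^2}n,\qquad u_0(x)-n\log q=\frac{2cx^2}n+O\Big(\frac{x^4}{n^3}\Big). \tag{2.3}$$

Define
$$Z_n=\sum_{j=1}^ne^{-2u_0(x_j)},\qquad \Lambda_n=\frac{(4\pi L)^{3/2}}{Z_n}.$$
By (2.3), $Z_n\ge c_0\sqrt n\,q^{-2n}$ always, and $Z_n\sim\sqrt{\pi n/(4c)}\,q^{-2n}$ in the subcritical limit. Correspondingly,
$$\Lambda_n\le Cn\alpha^{-3/2}q^{2n},\qquad \frac{\pi\Lambda_n}{2\sqrt{2\alpha}}\sim2\pi^2n\sqrt{\frac{c}{\alpha\kappa^3}}\,q^{2n}=n\,\Gamma(q)\,q^{2n-2}. \tag{2.4}$$

Finally, define $\vartheta_j$ by
$$\log\vartheta_j=\sum_{i\ne j}\log|i-j|-\int_{A_0}\log|t-x_j|\,dt.$$
By Lemma 3.1, $2e\le\vartheta_j\le2\pi$, and $\vartheta_j\to2\pi$ as $\min(j,n-j)\to\infty$.

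### 2.2 Main results on the computational resolution limit

We begin with sources that are hard to count.

**Proposition 2.1.** *There are a measure $\mu^*$ on $\{x_1,\dots,x_n\}$ with amplitudes in $[m,m/(1-q^4)]$ and a positive measure $\mu$ with $n-1$ atoms in $[x_1,x_n]$ such that*
$$\|\mu^*-\mu\|_*\le\sqrt2\,m\Lambda_n.$$
*In the subcritical limit, $\sqrt2$ may be replaced by $1+o(1)$.*

Proof: **Step 1.** The map $z(\zeta)=2L\zeta/(1+\zeta^2)$ sends the unit disc conformally onto $D_{J_0}$. It satisfies $z(q)=n/2$ and
$$R_0(z(\zeta))=L\frac{1-\zeta^2}{1+\zeta^2},\qquad z'(\zeta)=2L\frac{1-\zeta^2}{(1+\zeta^2)^2}.$$
Let $\zeta_j\in(-q,q)$ be the preimage of $x_j$, and put
$$B(\zeta)=\prod_j\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\quad V(\zeta)=e^{-2\alpha R_0(z(\zeta))}\sqrt{z'(\zeta)},\quad\omega_j=\frac{V(\zeta_j)}{B'(\zeta_j)^2}>0,\quad\omega=\sum_j\omega_j .$$
The function
$$\Theta(\zeta)=B(\zeta)^2\,\frac{\sum_i\omega_i/(\zeta-\zeta_i)}{\sum_i\omega_i/(1-\zeta_i\zeta)}$$
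is a Blaschke product with $2n-1$ simple zeros. These are the $\zeta_j$ and one point between each two consecutive $\zeta_j$. Set
$$\nu=\frac m\omega\sum_{\Theta(t)=0}\frac{V(t)}{\Theta'(t)}\,\delta_{z(t)} .$$
By the symmetry of the nodes, the mass of $\nu$ at $x_j$ is
$$\frac m\omega\sum_i\frac{\omega_i}{1-\zeta_i\zeta_j}=\frac m\omega\sum_i\frac{\omega_i}{1-\zeta_i^2\zeta_j^2}\in\Big[m,\frac m{1-q^4}\Big].$$
The other $n-1$ masses are negative, because $\Theta'$ alternates in sign at consecutive zeros. Let $\mu^*$ and $\mu$ be the positive and negative parts of $\nu$.

**Step 2.** We bound $\omega$ from below. By (2.2), the function $t\mapsto G_0(x_j,t)+\log|t-x_j|$ is concave. Its sum over the $x_i$ is therefore at least its integral over $A_0$. Its value at $x_j$ is $\log(2R_0(x_j)^2/L)$. With $\vartheta_j\le2\pi$ this gives
$$\sum_{i\ne j}G_0(x_j,x_i)\ge\int_{A_0}G_0(x_j,t)\,dt-\log\frac{4\pi R_0(x_j)^2}L .$$
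Since $(1-\zeta_j^2)|B'(\zeta_j)|=\exp\big(-\sum_{i\ne j}G_0(x_j,x_i)\big)$, we get
$$\omega_j\ge\frac{\sqrt{2L}}{(4\pi L)^2}\,\frac{(1+\zeta_j^2)^3}{(1-\zeta_j^2)^{3/2}}\,e^{-2u_0(x_j)},\qquad\text{so}\qquad\omega\ge\frac{\sqrt{2L}\,Z_n}{(4\pi L)^2}.$$

**Step 3.** Let $\hat g\in C_c^\infty(-2\alpha,2\alpha)$. Such $g$ are dense in $PW$, and $g(z(\zeta))V(\zeta)$ is continuous on the closed disc. Let $\theta(t)$ be the argument of $\zeta V/\Theta$ at $\zeta=e^{\mathrm it}$. Applying the residue theorem and pairing $\zeta$ with $\bar\zeta$, we find
$$\int g\,d\nu=\frac m{\pi\omega}\int_0^\pi g(z(e^{\mathrm it}))\,|z'(e^{\mathrm it})|^{1/2}\cos\theta(t)\,dt .$$
The point $z(e^{\mathrm it})=L/\cos t$ runs once through $\mathbb R\setminus J_0$. The Cauchy–Schwarz inequality and Step 2 give
$$\|\nu\|_*\le m\Lambda_n\Big(\frac2\pi\int_0^\pi\cos^2\theta\,dt\Big)^{1/2}.$$
This proves the first claim.

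**Step 4.** On $(0,\pi/2)$ and $(\pi/2,\pi)$, the phase $\theta$ equals $2\alpha L\tan t-\arg\Theta(e^{\mathrm it})$ plus a fixed smooth function. Here $2\le2\alpha L/n\le\pi$.

In the subcritical limit the zeros of $\Theta$ stay in a compact subset of the disc. Hence $n^{-1}\frac d{dt}\arg\Theta$ is analytic and bounded in a fixed strip. After passing to a subsequence, $\theta'/n$ converges locally in $C^1$ to a real-analytic function. The limit blows up at $\pi/2$, so its zeros are isolated. Integrating by parts away from them gives $\int_0^\pi\cos2\theta\,dt\to0$. ∎

No other configuration does asymptotically better.

**Theorem 2.2.** *Let $\mu^*$ be $1$-separated, let $\mu$ have fewer than $n$ atoms, and put $\nu=\mu^*-\mu$. Then, with an absolute constant $c_0$,*
$$\|\nu\|_*\ge c_0\,m\,n^{-5}\alpha^{-3/2}q^{2n}.$$
*In the subcritical limit, $\|\nu\|_*\ge(1-o(1))\,m\Lambda_n$, uniformly in $\mu^*$ and $\mu$.*

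Proof: **Step 1.** Let $P(z)=\prod_j(z-y_j)$. Let $Q\ne0$ be a polynomial of degree less than $n$ that vanishes on the support of $\mu$. Normalize it so that
$$\frac{Q(z)}{P(z)}=\sum_i\frac{r_i}{z-y_i},\qquad\sum_i|r_i|=1 .$$
Let $k$ be entire of exponential type at most $2\alpha$ and bounded on $\mathbb R$. Suppose that it vanishes at $y_j$, and to second order at the other $y_i$.

Then $g=kQ/P$ lies in $PW$. It vanishes on the support of $\mu$ and at each $y_i$ with $i\neq j$, and $g(y_j)=r_jk'(y_j)$. Therefore
$$m\,|r_j|\,|k'(y_j)|\le\|\nu\|_*\sum_i|r_i|\,\Big\|\frac k{\cdot-y_i}\Big\|_2 . \tag{2.5}$$
Bernstein's inequality gives $|k(x)|\le\|k\|_\infty\min(1,2\alpha|x-y_i|)$, so
$$\|k/(\cdot-y_i)\|_2\le C\sqrt\alpha\,\|k\|_\infty. \tag{2.6}$$

**Step 2.** Let $u$ be the potential of Section 3.1 for the nodes $y_j$ and the parameter $\alpha'=(1-\frac1{2n})\alpha$. Since $d\log q/d\log\alpha\le\pi/2$, replacing $\alpha$ by $\alpha'$ changes $n\log q$ by $O(1)$. Theorem 3.3 thus gives $u\ge n\log q-C$ on $\mathbb R$.

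Take $k=h^2/(z-y_j)$ with $h$ from Proposition 3.5. Then $k'(y_j)=1$ and $\|k\|_\infty\le\alpha\|h\|_\infty^2$. By (2.5) and (2.6),
$$m|r_j|\le Cn^4\alpha^{3/2}e^{-2u(y_j)}\|\nu\|_* . \tag{2.7}$$
Summing over $j$ proves the first claim.

**Step 3.** For the second claim it suffices to consider a sequence of examples with $n\to\infty$, $\kappa\to\kappa_*\in[0,1)$ and $\|\nu\|_*\le m\Lambda_n$.

Call $j$ *deep* if $u(y_j)\le n\log q+4\log n$. By (2.4) and (2.7), the other indices contribute $O(n^{-2})$ to $\sum|r_j|$.

By Corollary 3.4, every sequence of deep indices $j=j(n)$ satisfies
$$\frac1n\sum_i\delta_{(y_i-y_j)/L}\to\lambda\quad\text{weakly}, \tag{2.8}$$
where $\lambda$ is the uniform probability measure on $[-\kappa_*,\kappa_*]$, or $\delta_0$ if $\kappa_*=0$. The passage from $\alpha'$ to $\alpha$ does not affect this limit. The limit is the same for every such sequence, so any two deep nodes are $o(L)$ apart.

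**Step 4.** Fix a real polynomial $s$ that is positive on $[-1,1]$. For deep $j$, use $k(z)=K((z-y_j)/L)$ in (2.5), with $K$ from Theorem 3.6. Then
$$k'(y_j)=\frac{K'(0)}L,\qquad \Big\|\frac k{\cdot-y_i}\Big\|_2^2\le\frac{2+o(1)}L\int_{-1}^1s^2\quad\text{for deep }i.$$
By (2.6), the remaining terms of the sum in (2.5) total $O(n^{-2}\sqrt\alpha)=o(L^{-1/2})$. Hence, with $\mathcal G(s)$ as in Theorem 3.6,
$$m|r_j|\le(1+o(1))\,\|\nu\|_*\,\frac{2\big(2\int_{-1}^1s^2\big)^{1/2}}{\mathcal G(s)}\cdot\frac{L^{1/2}e^{-2u_0(x_j)}}{(2\vartheta_jL)^2}.$$
The error is uniform, since Theorem 3.6 applies to all sequences of deep indices $i(n),j(n)$.

By (2.3), $\sum_j\vartheta_j^{-2}e^{-2u_0(x_j)}\sim(2\pi)^{-2}Z_n$. Summing over the deep $j$ therefore gives
$$\liminf\frac{\|\nu\|_*}{m\Lambda_n}\ge\mathcal G(s)\Big(\frac2\pi\int_{-1}^1s^2\Big)^{-1/2}.$$
Let $s$ run through the Taylor polynomials of $(1-t^2)^{-1/4}$. By monotone convergence, $\int s^2\to\pi$ and $\mathcal G(s)\to\sqrt2$. The right-hand side tends to $1$. ∎

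We now return to general $\Omega$ and $\Delta$.

**Theorem 2.3.** *Let $0<\Omega\Delta<2\pi$ and $q=\tan(\Omega\Delta/8)$.*

*(i) There is an absolute constant $C$ such that, for all $n\ge2$,*
$$C^{-1}n^{-5}q^{2n-2}\le\mathcal S_n(\Delta)\le Cn\,q^{2n-2}.$$

*(ii) For each $q_1<1$, uniformly in $0<q\le q_1$,*
$$\mathcal S_n(\Delta)=(1+o(1))\,n\,\Gamma(q)\,q^{2n-2}\qquad(n\to\infty).$$

*Both statements remain true if all measures are required to be real, or to be positive.*

Proof: Combine (2.1), (2.4), Proposition 2.1 and Theorem 2.2. ∎

**Corollary 2.4.** *For each $\eta_1<1$, formula (1.4) holds as $n\to\infty$, uniformly in $0<\eta\le\eta_1$. Moreover, for all $n\ge2$ and all $0<\sigma/m\le1/4$,*
$$\Big|\log\frac{\Omega\,\mathcal D_{num}}{8\arctan\eta}\Big|\le C\Big(\frac{\log n}n+\frac\sigma m\Big). \tag{2.9}$$

Proof: **Step 1.** Fix $\delta\in(0,1)$ and choose $\Delta$ so that $q^{2n-2}=(1\pm\delta)\sigma/(n\Gamma(\eta)m)$. The function $\Gamma$ extends to a positive continuous function on $[0,1)$, so $q/\eta\to1$ and $\Gamma(q)/\Gamma(\eta)\to1$. Thus $\mathcal S_n(\Delta)=(1\pm\delta+o(1))\sigma/m$, and (1.2) gives (1.4).

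**Step 2.** Put $F=(Cn^5)^{1/(2n-2)}$, with $C\ge1$ from Theorem 2.3(i). That theorem, (1.2) and the concavity of $\arctan$ give $\Omega\mathcal D_{num}\ge8F^{-1}\arctan\eta$. If $F\eta<1$, they also give $\Omega\mathcal D_{num}\le8F\arctan\eta$.

**Step 3.** If $F\eta\ge1$, then $2\pi\le8F\arctan\eta$. It is then enough to show that $\Omega\mathcal D_{num}\le2\pi/(1-2\sigma/m)$. We use a Hankel argument, as in [12, 13].

Let $H_\nu$ be the operator with kernel $\hat\nu(t+t')$ on $L^2([-\Omega/2,\Omega/2],dt/\Omega)$. Its Hilbert–Schmidt norm is at most $\|\nu*f_\Omega\|_2$. For $\Delta$-separated nodes, the Montgomery–Vaughan inequality [14] states that
$$\int_{-\Omega/2}^{\Omega/2}\Big|\sum_jb_je^{\mathrm iy_jt}\Big|^2dt\ge\Big(\Omega-\frac{2\pi}\Delta\Big)\sum_j|b_j|^2 .$$
So the $n$-th singular value of $H_{\mu^*}$ is at least $m(1-2\pi/(\Omega\Delta))$, while $H_\mu$ has rank less than $n$. Hence $2\mathcal S_n(\Delta)\ge1-2\pi/(\Omega\Delta)$, and (1.2) applies. ∎

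### 2.3 Discussion of other measurement models

**Uniformly bounded noise.** An exponential sum with $N$ real frequencies satisfies $\|f\|_{L^\infty[0,1]}\le CN\|f\|_{L^2[0,1]}$ [6]. For $\nu$ with at most $2n$ atoms, it follows that
$$\pi^{-1/2}\|\nu*f_\Omega\|_2\le\sup_{[-\Omega,\Omega]}|\hat\nu|\le Cn\|\nu*f_\Omega\|_2. \tag{2.10}$$
Hence (2.9) also holds when the noise is measured as in [10, 11]. In Step 3 above one then uses $\|H_\nu\|\le\sup|\hat\nu|$. We claim the constant $\Gamma$ only for $L^2$ noise.

**The constraints $d$ and $M$.** These only remove competitors, so our upper bounds for $\mathcal D_{num}$ persist. After rescaling, the measures of Proposition 2.1 lie in $[-n\Delta/2,n\Delta/2]$. In the subcritical limit their masses differ by $o(m)$, by (2.10). So (1.3) holds under these constraints whenever $d\ge n\Omega\Delta/2$ and $M\ge2nm/(1-q^4)$.

**Truncation.** Let $\Omega=1$, and let $\nu$ have at most $2n$ atoms in $[-d,d]$. The functions $\hat\nu$ solve a compact family of linear differential equations of order $2n$. Hence $\|\hat\nu\|_{C^1[-1,1]}\le C(n,d)\|\hat\nu\|_{L^2[-1,1]}$. Integration by parts gives
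$$|\nu*f_1(x)|\le C(n,d)\,\|\nu*f_1\|_2/|x|.$$
Discarding the samples with $|x|>R$ thus changes the critical noise level by a factor $1+O_{n,d}(1/R)$, uniformly in $\Delta$ and $M$.

## 3 A potential theory for separated nodes

Throughout this section $y_1<\dots<y_n$ are $1$-separated. We write $z=x+\mathrm iy$ and
$$A=\bigcup_j\big[y_j-\tfrac12,y_j+\tfrac12\big],\qquad U_A(z)=\int_A\log|z-t|\,dt .$$

### 3.1 Notations and Preliminaries

Put $\epsilon(z)=\log|z|-\int_{-1/2}^{1/2}\log|z-t|\,dt$.

**Lemma 3.1.** *We have $\epsilon(z)\le C/(1+|z|^2)$, and $\epsilon(x)>0$ for real $|x|\ge\frac12$. For real $x$,*
$$\sum_{l\in\mathbb Z}\epsilon(x-l)=\log|2\sin\pi x| .$$
*The numbers $\vartheta_j$ have the properties stated in Section 2.1.*

Proof: The inequalities follow from $\epsilon(z)=-\int_0^{1/2}\log|1-t^2/z^2|\,dt$. The identity follows from the product formula for the sine and Stirling's formula.

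Letting $x\to0$ in the identity gives $\log2e+\sum_{l\ne0}\epsilon(l)=\log2\pi$. On the other hand, $\log\vartheta_j=\log2e+\sum_{i\ne j}\epsilon(i-j)$. ∎

The function $\cosh$ maps the strip $S=\{-\pi/2<\operatorname{Im}w<0\}$ conformally onto $\{\operatorname{Re}w>0\}\setminus[1,\infty)$. We can therefore define an analytic map $\Phi:S\to S$ by
$$\cosh\Phi(w)=c\cosh w .$$
The difference $\Phi(w)-w$ is bounded, and $\Phi(w)=-\mathrm i\alpha/2+O(w^2)$ near $0$. For real $t$ the boundary values are
$$\Phi(t)=\begin{cases}-\mathrm i\arccos(c\cosh t),&c\cosh t\le1,\\ \operatorname{sgn}(t)\operatorname{arcosh}(c\cosh t),&c\cosh t>1,\end{cases}\qquad\Phi\Big(t-\frac{\mathrm i\pi}2\Big)=\operatorname{arsinh}(c\sinh t)-\frac{\mathrm i\pi}2. \tag{3.1}$$
By the maximum principle, $\operatorname{Im}\Phi(w)\le\operatorname{Im}w$ in $S$.

The function $\beta(z)=\frac12\int_A\frac{dt}{z-t}$ maps the upper half-plane into $S$. The *potential* of the nodes is the harmonic function $u$ in the upper half-plane with
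$$u_x-\mathrm iu_y=2\Phi(\beta(z)),\qquad u(z)-\alpha y\to0\quad(z\to\infty). \tag{3.2}$$
This normalization is possible because $2\Phi(\beta)=-\mathrm i\alpha+O(|z|^{-2})$.

The function $v=u-U_A$ has the bounded complex gradient $2(\Phi(\beta)-\beta)$, and $v_y\ge0$. We extend $u$ and $v$ evenly in $y$. Both are then continuous on $\mathbb C$. Moreover $v$ is subharmonic, being the uniform limit as $\delta\downarrow0$ of the subharmonic functions $v(x+\mathrm i|y|+\mathrm i\delta)$.

**Lemma 3.2.** *The potential of the nodes $x_1,\dots,x_n$ is $u_0$. On $\mathbb R$, the derivative $u_0'$ is odd, positive on $(0,L)$ and zero on $(L,\infty)$. Moreover $u_0(0)=n\log q$, and (2.3) holds.*

Proof: Here $\coth\beta=2z/n$. For real $|x|>n/2$, the condition $c\cosh\beta\le1$ is equivalent to $|x|\ge L$. Thus (3.1) gives the stated signs of $u'$. It also gives $u=0$ off $J_0$, and $u_y(x+\mathrm i0)=\pi\mathbf 1_{A_0}(x)$ on $J_0$.

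It follows that $u-u_0$ is bounded and harmonic in $D_{J_0}$ with zero boundary values. Hence $u=u_0$. Next,
$$u_0(0)=\alpha L-2\int_0^{n/2}\operatorname{arcosh}(L/t)\,dt=n\log q .$$
For $0\le x<n/2$ we have $u_0'(x)=2\operatorname{arsinh}(c\sinh t)$ with $t=\operatorname{artanh}(2x/n)$. This lies between $2ct$ and $2t$, and equals $2ct+O(t^3)$. Integration gives (2.3), using $\int_0^\xi\operatorname{artanh}\le\xi^2\log2$ for $0\le\xi\le1$. ∎

### 3.2 Lower bound and stability for the potential

The next theorem shows that no potential goes lower than $u_0$, and measures the deficit. Put $\chi(t)=\log\frac{4+t^2}{1+t^2}$.

**Theorem 3.3.** *We have $u(z)\le\alpha|\operatorname{Im}z|$ on $\mathbb C$. For real $x$, with an absolute constant $c_0$,*
$$u(x)-n\log q\ \ge\ c_0\,c\int\big(\mathbf 1_{A_0}(t)-\mathbf 1_A(x+t)\big)\chi(t/L)\,dt\ \ge\ 0. \tag{3.3}$$

Proof: **Step 1.** Since $e^{2\beta}$ is rational, $\phi=\frac n2\coth\beta$ is a real rational function. It maps the upper half-plane into itself, and $\phi(z)=z+O(1)$ at infinity. Hence
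$$\frac1{\phi(z)}=\sum_i\frac{w_i^2}{z-z_i}$$
with distinct real $z_i$ and a real unit vector $w$ with nonzero entries. For real $t$, the solutions $z_i(t)$ of $\phi=t$ increase with $t$. They are the eigenvalues of $\operatorname{diag}(z_i)+t\,ww^T$.

For fixed real $x$, the function $\tau(t)=\sum_i(z_i(t)-x)_+$ is convex. Indeed, it is the maximum over orthogonal projections $\Pi$ of the affine functions $\operatorname{tr}\Pi(\operatorname{diag}(z_i)+t\,ww^T-x)$.

By (3.2) and Lemma 3.2, $u'=u_0'\circ\phi$ almost everywhere on $\mathbb R$. Changing variables on each branch of $\phi$, we get
$$-u(x)=\int_x^\infty u_0'(\phi(t))\,dt=\int_{\mathbb R}u_0'\,\tau'\,dt=\int_0^Lu_0'(t)\big(\tau'(t)-\tau'(-t)\big)\,dt\ge0 .$$
The maximum principle for $u-\alpha y$ proves the first claim.

**Step 2.** For $w\in S$ we have
$$\cos\operatorname{Im}w=\frac{2\operatorname{Re}\cosh w}{|\cosh w+1|+|\cosh w-1|}.$$
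The denominator is an even convex function of $\cosh w$, so it does not increase when $\cosh w$ is multiplied by $c$. Therefore $\cos\operatorname{Im}\Phi(w)\ge c\cos\operatorname{Im}w$.

Let $f(t)=2\arccos(c\cos t)$, which increases on $[0,\pi/2]$. We obtain $u_y(x+\mathrm iy)\le f(\gamma)$, where
$$\gamma=\frac12\int_A\frac{y\,dt}{(t-x)^2+y^2}\le\gamma_0=\arctan\frac n{2y}.$$
The last inequality holds because $|A|=n$. Both inequalities are equalities when $A=A_0$ and $x=0$. Since $-u(x)=\int_0^\infty(u_y-\alpha)\,dy$, it follows that
$$u(x)-n\log q\ge\int_0^\infty\big(f(\gamma_0)-f(\gamma)\big)\,dy .$$

**Step 3.** The integrand is nonnegative. For $L\le y\le2L$ we have $\gamma_0\asymp\kappa$, and on $[0,\gamma_0]$,
$$f'(t)=\frac{2c\sin t}{\sqrt{\kappa^2+c^2\sin^2t}}\gtrsim\frac{ct}\kappa.$$
Thus $f(\gamma_0)-f(\gamma)\gtrsim c(\gamma_0-\gamma)$ for these $y$. Integrating over $[L,2L]$ gives (3.3). ∎

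**Corollary 3.4.** *Suppose that $n\to\infty$, $\kappa\to\kappa_*<1$ and $u(y_j)\le n\log q+o(n)$. Then (2.8) holds.*

Proof: The uniform probability measure on $(A-y_j)/L$ has density at most $1/(2\kappa)$. A vague limit $\lambda'$ of these measures has mass at most $1$. If $\kappa_*>0$, it has density at most $1/(2\kappa_*)$.

By (3.3), $\int\chi\,d\lambda'\ge\int\chi\,d\lambda$. Since $\chi$ is positive and strictly decreasing in $|t|$, this forces $\lambda'=\lambda$. As $L\to\infty$, the empirical measures in (2.8) have the same limit. ∎

### 3.3 Test functions for arbitrary nodes

We use the following case of Ohsawa's extension theorem [15]; see also [7, Theorem 2.2]. *If $v$ is continuous and subharmonic on $\mathbb C$, then there is an entire function $W$ with $W(0)=1$ and*
$$\int_{\mathbb C}|W|^2e^{-2v}(1+|z|^2)^{-2}\,dx\,dy\le Ce^{-2v(0)},$$
*where $C$ is absolute.*

**Proposition 3.5.** *Let $u$ be the potential with parameter $\alpha'=(1-\frac1{2n})\alpha$. For each $j$ there is an entire function $h$ of exponential type at most $\alpha$ that vanishes at all the nodes and satisfies*
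$$h'(y_j)=1,\qquad\sup_{\mathbb R}|h|\le Cn^2e^{-u(y_j)}.$$

Proof: Translate so that $y_j=0$, and let $P=\prod_i(z-y_i)$. We have $\log|P|+v=u+\sum_i\epsilon(z-y_i)$. Lemma 3.1 and Theorem 3.3 give
$$|P|e^v\le Ce^{\alpha'|y|},\qquad|P'(0)|e^{v(0)}\ge e^{u(0)}.$$
Apply the extension theorem in the variable $\alpha z$, and put $h_0=PW/P'(0)$. Then
$$\int_{\mathbb C}|h_0|^2e^{-2\alpha'|y|}(1+\alpha^2|z|^2)^{-2}\,dx\,dy\le C\alpha^{-2}e^{-2u(0)}.$$
The mean value inequality on discs of radius $1/\alpha$ yields
$$|h_0(z)|\le Ce^{-u(0)}(1+\alpha^2|z|^2)e^{\alpha'|y|}.$$
Take $h(z)=h_0(z)\big(\frac{\sin\delta z}{\delta z}\big)^2$ with $\delta=\alpha/(4n)$. ∎

### 3.4 Sharp test functions for nearly extremal nodes

Condition (2.8) still allows $o(n)$ nodes to lie anywhere. The next theorem removes the polynomial loss in spite of them.

**Theorem 3.6.** *Suppose that $n\to\infty$, $\kappa\to\kappa_*<1$, and that (2.8) holds for $j=j(n)$. Put $\xi_i=(y_i-y_j)/L$. Fix a real polynomial $s$ that is positive on $[-1,1]$, and let*
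$$\mathcal G(s)=\exp\int_{-1}^1\frac{\log s(t)}{\pi\sqrt{1-t^2}}\,dt .$$
*For large $n$ there is an entire function $K$ of exponential type at most $T=2\alpha L$, with $\sup_{\mathbb R}|K|=O(1)$. It vanishes at $0$, and to second order at each $\xi_i$ with $i\ne j$. Moreover:*

*(a) $\|K/(\cdot-\xi_i)\|_2^2\le2\int_{-1}^1s^2+o(1)$ for every sequence $i=i(n)$ with $\xi_i\to0$;*

*(b) $|K'(0)|\ge(\frac12-o(1))\,\mathcal G(s)\,(2\vartheta_jL)^2e^{2u_0(x_j)}$.*

Proof: Constants in this proof may depend on $\kappa_*$ and $s$.

**Step 1.** We move the outlying nodes off the real axis. Fix $\kappa_*<\kappa_1<\kappa_2<1$, and call $i$ *far* if $|\xi_i|>\kappa_2$. There are $o(n)$ far indices.

By continuity of the Green function on the sphere, we can fix a small $\delta>0$ such that, for all $J$ close to $(-1,1)$,
$$G_J(0,(1\pm\mathrm i\delta)\xi)+\delta\le G_J(0,t)\qquad(\xi,t\in\mathbb R,\ |\xi|\ge\kappa_2,\ |t|\le\kappa_1). \tag{3.4}$$
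Put $w_i^\pm=(1\pm\mathrm i\delta)\xi_i$ for far $i$, and $w_i^\pm=\xi_i$ otherwise. Let $\varpi$ be the counting measure of the zeros, minus that of the poles, in $\mathbb C$ of
$$\Pi(z)=\frac{z}{s(1/z)}\prod_{i\ne j}(z-w_i^+)(z-w_i^-).$$
The measure $\varpi$ is invariant under conjugation. Its negative part has bounded mass, and $\varpi/(2n)\to\lambda$. There is also a fixed $\kappa_3\in(\kappa_2,1)$ such that
$$|x-w|\ge c_0|x|\qquad(w\in\operatorname{supp}\varpi,\ x\in\mathbb R,\ |x|\ge\kappa_3). \tag{3.5}$$

**Step 2.** We choose $J=(b-\ell,b+\ell)$ to solve the two real equations
$$\int\frac{d\varpi(w)}{R_J(w)}=T,\qquad\int\frac{w-b}{R_J(w)}\,d\varpi(w)=0. \tag{3.6}$$
For $(b,\ell)$ near $(0,1)$ the integrands are uniformly bounded. After division by $2n$, the left sides converge uniformly to the corresponding integrals against $\lambda$. Also
$$\frac T{2n}=\frac{\arcsin\kappa}\kappa\to\int\frac{d\lambda(w)}{\sqrt{1-w^2}}.$$
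So $(0,1)$ solves the limiting system. The Jacobian determinant there has modulus $\big(\int(1-w^2)^{-3/2}d\lambda\big)^2\ne0$. By degree theory, (3.6) has solutions with $J\to(-1,1)$. Write $R=R_J$ and $G=G_J$.

**Step 3.** Define
$$\varphi(z)=T\operatorname{Re}R(z)-\int G(z,w)\,d\varpi(w),$$
extended by $0$ to $\mathbb R\setminus J$. By reflection, $R\cdot(\varphi_x-\mathrm i\varphi_y)$ is rational. Its principal parts and its behaviour at infinity give
$$\varphi_x-\mathrm i\varphi_y=\frac1{R(z)}\Big(T(b-z)+\int\frac{R(w)}{z-w}\,d\varpi(w)\Big).$$
Using $R(w)^2=R(z)^2+(z-w)(z+w-2b)$ and (3.6), we obtain
$$\varphi_x-\mathrm i\varphi_y=\pi n\,\frac{R(z)}z\,p(z),\qquad p(z)=\frac1{\pi n}\int\frac{z\,d\varpi(w)}{(z-w)R(w)}.$$
For real $|x|\ge\kappa_3$, (3.5) gives $|p|+|xp'|+|x^2p''|\le C$. On the same set, uniformly,
$$p(x)\to\frac2\pi\int\frac{x\,d\lambda(w)}{(x-w)\sqrt{1-w^2}}\ge\frac1\pi .$$

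This has two consequences for large $n$. First, $\varphi'$ has the sign of $x$ on $J\cap\{|x|\ge\kappa_3\}$, so $\varphi\le0$ there. Second, $\varphi-\log|\Pi|$ is subharmonic on $\mathbb C$. Its Riesz measure is $\rho(x)\,dx$, where
$$\rho(x)=n\,|R(x)|\,p(x)/|x|\quad\text{on }\mathbb R\setminus J,\qquad\rho=0\quad\text{on }J.$$

**Step 4.** Let $N$ and $\mathcal E$ be given by Lemma 4.1. The Riesz measure of $\varphi-\log|\Pi|+\mathcal E$ is a locally finite sum of unit masses. This function is therefore $\log|W|$ for an entire $W$. Put
$$K(z)=zW(z)\prod_{i\ne j}(z-\xi_i)^2.$$
Then
$$\log|K|=\varphi+\log|s(1/z)|+\mathcal E+\sum_{i\text{ far}}\log\Big|\frac{(z-\xi_i)^2}{(z-\xi_i)^2+\delta^2\xi_i^2}\Big|. \tag{3.7}$$
The last sum is nonpositive on $\mathbb R$. Let $H$ be the bounded harmonic function in $D_J$ with boundary values $\log s(1/x)$. Then
$$\varphi+\log|s(1/z)|=T\operatorname{Re}R(z)-G(z,0)-\sum_{i\ne j}\sum_\pm G(z,w_i^\pm)+H(z). \tag{3.8}$$

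We now bound $K$ on the real line. On $\mathbb R\setminus J$, Lemma 4.1 gives
$$|K(x)|\le(2+o(1))\,|\cos\pi N(x)|\,s(1/x). \tag{3.9}$$
On $J\cap\{|x|\ge\kappa_3\}$, Step 3 and Lemma 4.1 give $K=O(1)$.

For the rest of $J$, note that the function
$$\sqrt{1-x^2}\,\lim\frac T{2n}-\int G_{(-1,1)}(x,w)\,d\lambda(w)$$
is negative on $(-1,1)$. For $\kappa_*>0$ it is a rescaled model potential, and Lemma 3.2 applies. For $\kappa_*=0$ it equals $\sqrt{1-x^2}-\operatorname{artanh}\sqrt{1-x^2}$. On a given compact set it stays below a negative constant when the Green function is truncated at a large height. By (2.8), (3.7) and (3.8), $K$ is therefore exponentially small in $n$ on each compact subset of $(-1,1)$.

Thus $\sup_{\mathbb R}|K|=O(1)$. By Lemma 4.1, $K$ has finite exponential type and $\log|K(\mathrm iy)|\le T|y|+O(1)$ as $|y|\to\infty$. So its type is at most $T$.

**Step 5.** We prove (a). Bernstein's inequality gives $|K(x)/(x-\xi_i)|\le Cn$. Together with Step 4, this shows that the integral of $|K|^2/(x-\xi_i)^2$ over $J$ tends to $0$.

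Off $J$, use (3.9) and $4\cos^2\pi N=2+2\cos2\pi N$. On compact subsets of $\{|x|>1\}$ we have $N'\asymp n$ and $N''=O(n)$, so the oscillating term contributes $o(1)$. The other term tends to
$$2\int_{|x|>1}s(1/x)^2\,\frac{dx}{x^2}=2\int_{-1}^1s^2 .$$

**Step 6.** We prove (b). Since $J\to(-1,1)$, we have $H(0)\to\log\mathcal G(s)$. The function $\psi(t)=G(0,t)+\log|t|$ satisfies $\psi(0)\to\log2$, and $\psi''$ is bounded on $[-\kappa_1,\kappa_1]$.

If $\kappa_*>0$, then (2.8) gives $j/n\to\frac12$. If $\kappa_*=0$, then $n/L\to0$. In either case $(A_0-x_j)/L\subset[-\kappa_1,\kappa_1]$ for large $n$.

If $i\ne j$ is not far, the separation gives $G(0,\xi_i)\le G(0,(i-j)/L)$. If $i$ is far, we use (3.4) and $\log(1+\delta^2)\le2\delta$. Now (3.7), (3.8) and $\mathcal E(0)=o(1)$ yield
$$\log|K'(0)|\ge\log\frac{\mathcal G(s)}2+2\Big(\alpha LR(0)-\sum_{i\ne j}G\Big(0,\frac{i-j}L\Big)\Big)-o(1).$$
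The midpoint rule for $\psi(t/L)$ has total error $O(n/L^2)=o(1)$, so
$$\sum_{i\ne j}G\Big(0,\frac{i-j}L\Big)=\int_{A_0-x_j}G(0,t/L)\,dt-\log(2\vartheta_jL)+o(1).$$

Finally, consider
$$u_0(x_j+Lz)-\alpha L\operatorname{Re}R(z)+\int_{A_0-x_j}G(z,t/L)\,dt .$$
This function is subharmonic in $D_J$, because $u_0-U_{A_0}$ is subharmonic. It is bounded above, and nonpositive on the boundary. Hence it is nonpositive at $z=0$. Combined with the two preceding displays, this proves (b). ∎

## 4 Appendix: Discretization of a density

**Lemma 4.1.** *Let $J\to(-1,1)$ as $n\to\infty$. Let $\rho=0$ on $J$ and $\rho(x)=n|R_J(x)|p(x)/|x|$ on $\mathbb R\setminus J$, where $C^{-1}\le p\le C$ and $|xp'|+|x^2p''|\le C$. Put $N(x)=\int_0^x\rho$, and let $X(t)$, $t\ne0$, be its inverse. Then*
$$\mathcal E(z)=\sum_{l\in\mathbb Z}\Big(\log\big|z-X(l+\tfrac12)\big|-\int_l^{l+1}\log|z-X(t)|\,dt\Big)$$
*has Riesz measure $\sum_l\delta_{X(l+1/2)}-\rho\,dx$, and:*

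*(i) $\mathcal E=O(1)$ on $\{\operatorname{Re}z\in J\}$, and $\mathcal E(0)=o(1)$;*

*(ii) $\mathcal E(x)\le\log|2\cos\pi N(x)|+o(1)$, uniformly on $\mathbb R\setminus J$;*

*(iii) for each $n$, $\mathcal E(z)\le C_n(1+|z|)$ on $\mathbb C$.*

Proof: We treat the part $\mathcal E_+$ of the sum with $l\ge0$. The other part is symmetric. We use the midpoint formula
$$f(l+\tfrac12)-\int_l^{l+1}f=-\frac12\int_l^{l+1}\operatorname{dist}(t,\mathbb Z)^2f''(t)\,dt. \tag{4.1}$$

**Step 1.** Let $b_+$ be the right endpoint of $J$, and put $d=X(t)-b_+$ for $t>0$. At the point $X(t)$ we have
$$\rho\asymp n\min(1,\sqrt d),\qquad t\asymp d\rho,\qquad|\rho'|\le C\rho/d.$$
Hence $X'\le Cd/t$ and $|X''|\le Cd/t^2$, and so
$$\big|\partial_t^2\log|z-X(t)|\big|\le\frac C{t^2}\Big(\frac d{|z-X(t)|}+\frac{d^2}{|z-X(t)|^2}\Big).$$
By (4.1), the tail of the series converges locally uniformly. This identifies the Riesz measure.

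For $\operatorname{Re}z\le b_+$ we have $d\le|z-X(t)|$, so $\mathcal E_+=O(1)$. For fixed $t$, $d\to0$ as $n\to\infty$. Dominated convergence then gives $\mathcal E_+=o(1)$ uniformly for $\operatorname{Re}z\le\frac12$. This proves (i).

For fixed $n$, the map $X$ is bi-Lipschitz on $[1,\infty)$, so the terms of the series are bounded above uniformly in $z$ and $l$. Those with $l\ge C_n(1+|z|)$ sum to $O(1)$. This proves (iii).

**Step 2.** Let $x=X(t_0)$ with $t_0>0$. Then $\log|x-X(t)|=\log|t-t_0|+f(t)$, where
$$f(t)=\log\int_0^1X'\big((1-\tau)t_0+\tau t\big)\,d\tau .$$
By Lemma 3.1, the first summand contributes
$$\sum_{l\ge0}\epsilon(t_0-l-\tfrac12)\le\log|2\cos\pi t_0|$$
to $\mathcal E_+(x)$, since the omitted terms are positive.

For the second summand, note that $(\log X')''=\rho^{-1}(1/\rho)''$, evaluated at $X$. Near $b_+$, the function $n/\rho$ is $d^{-1/2}$ times a function that is bounded below and bounded in $C^2$. So $(\log X')''\ge0$ for $d\le d_0$, with a fixed $d_0>0$. For $d\ge d_0$ we have $|(\log X')''|\le C(nd)^{-2}$ and $nd\asymp n+t$. Thus
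$$(\log X')''(t)\ge-C(n+t)^{-2}\qquad(t>0).$$

By the Cauchy–Schwarz inequality, $(\log\int g_\tau\,d\tau)''\ge\inf_\tau(\log g_\tau)''$ for positive functions $g_\tau$. Therefore
$$f''(t)\ge-C\sup_{0\le\tau\le1}\frac{\tau^2}{(n+\tau t)^2}=-\frac C{(n+t)^2}.$$
By (4.1), $f$ contributes at most $C/n$. The terms with $l<0$ contribute $o(1)$, by the symmetric form of Step 1. This proves (ii), the endpoints of $J$ being covered by continuity. ∎
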